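\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE\bf A Proximal Flow for Sparse Recovery in Prescribed Time with Any Measurement Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an autonomous proximal dynamical system that solves every $\ell_1$-regularized least-squares problem exactly within a prescribed time. The time is independent of the initial condition, the measurement matrix, the measurements and the dimension. The system inverts no matrix and needs no restricted isometry property. It is obtained by changing one scalar gain in the CAPPA flow of Garg and Baranwal, and its guarantee extends to all convex composite problems that have a minimizer. For a family of gains that contains CAPPA, we find necessary and sufficient conditions for fixed-time convergence, both for one underdetermined matrix and uniformly over all matrices. In the uniform case the speed must grow as the residual vanishes, and the threshold is the square root of a logarithm. The conditions also show that CAPPA itself is not globally fixed-time stable for any underdetermined matrix, and that one extra factor makes it so.
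\end{abstract}

\section{Introduction}
Sparse recovery (SR) asks for a vector in $\R^N$ with few nonzero entries that explains measurements $y\in\R^M$ taken through a matrix $\Phi\in\R^{M\times N}$, usually with $M<N$ \cite{FR}. Its standard convex formulation is the Lasso
\begin{equation}\label{eq:P}
\min_{x\in\R^N}\ \tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1,\qquad\lambda>0. \tag{P}
\end{equation}
Differential equations that settle at a solution of \eqref{eq:P} serve as models for analog solvers. To read out such a solver, one has to know when it has settled.

The Locally Competitive Algorithm (LCA) \cite{rozell} converges asymptotically \cite{balavoine}. Finite-time and fixed-time modifications were proposed in \cite{yu} and \cite{ren}. Here \emph{fixed-time} means that the settling time is bounded over all initial conditions \cite{polyakov}. Garg and Baranwal \cite{cappa} introduced the Continuous-time Accelerated Proximal Point Algorithm (CAPPA),
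\begin{equation}\label{eq:cappa}
\dot x=-\big(\kappa_1\|r(x)\|^{\alpha_1}+\kappa_2\|r(x)\|^{\alpha_2}\big)\frac{r(x)}{\|r(x)\|},
\end{equation}
where $r$ is the proximal gradient residual defined in \eqref{eq:r}. Their Theorem~2 asserts global fixed-time stability under the restricted isometry property (RIP), for $\alpha_1<1$ close to $1$ and $\alpha_2>1$. Its proof applies RIP along the trajectory, which need not be sparse. We show that the assertion fails whenever $M<N$.

Related first-order flows are fixed-time stable under strong monotonicity \cite{mvip}, a Polyak--{\L}ojasiewicz inequality \cite{gp,ju}, global exponential stability of the unscaled flow \cite{oj}, or a spectral gap for its symmetrized Jacobian \cite{garg26}. Their time bounds depend on the corresponding constants. The strongest guarantee for the Lasso that we know of is due to Wu et al.\ \cite{wu26}, building on \cite{wu25}. Their settling time is independent of the data. However, their system is a Newton flow with $4N$ states, whose velocity is defined by a state-dependent linear system. It must start in the positive orthant, and it uses a ridge term to treat matrices without full column rank.

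In this paper we obtain a data-independent settling time with a first-order flow. For any $\bar T>0$, every trajectory of
\begin{equation}\label{eq:head}
\dot x=-\frac{39}{\bar T}\,\big(1+\|x\|^2\big)\sqrt{1+\ln^2\|r(x)\|}\;\frac{r(x)}{\|r(x)\|}
\end{equation}
is at a solution of \eqref{eq:P} from time $\bar T$ on, for all $\Phi$, $y$, $\lambda$, $M$ and $N$. The system has $N$ states and no clock, and it uses the same matrix--vector products and thresholding as CAPPA. Its speed has a logarithmic singularity at the solution set. We determine how weak this singularity can be. We also give continuous vector fields whose time bound is independent of $y$ and of the initial condition.

Theorem~\ref{thm:chord} bounds a weighted energy of any arc of the unscaled flow by the distance between its endpoints. Theorem~\ref{thm:main}, the main result, turns this into settling-time bounds for a family of gains. Theorem~\ref{thm:nec} shows that the resulting conditions on the gains are necessary.

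Several ingredients have precedents. Normalized flows were studied in \cite{cortes}, and closed-loop time scaling in \cite{abn}. For subgradient flows, the weighted energy estimate is classical \cite{brezis}. Our version for the proximal flow uses a modification of the forward--backward envelope \cite{pb}. The instances behind Theorem~\ref{thm:nec}(ii) are weighted versions of the multiscale quadratics of Gupta, Balakrishnan and Ramdas \cite{gbr}. They showed that, on quadratics in high dimension, the worst path length of gradient flow grows as the square root of the logarithm of the condition number.

\section{Preliminaries}
\subsection{Notation}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\Phi^\dagger$ is the pseudoinverse. We treat \eqref{eq:P} as a special case of
\begin{equation}\label{eq:C}
\min_{x\in\R^N}\ f(x)+g(x).\tag{C}
\end{equation}
Throughout, $f$ is convex with $L$-Lipschitz gradient $F$, the function $g$ is proper, lower semicontinuous and convex, and the set $X^*$ of minimizers is nonempty. We always take $\eta>0$ with $\eta L\le2$ and put
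\begin{equation}\label{eq:r}
z(x)=\prox_{\eta g}(x-\eta F(x)),\qquad r(x)=x-z(x).
\end{equation}
The zeros of $r$ are exactly the points of $X^*$. For \eqref{eq:P}, we have $F(x)=\Phi^\top(\Phi x-y)$ and $L=\|\Phi\|^2$, the proximal map is soft thresholding at level $\eta\lambda$, and $X^*$ is nonempty and compact. Our range of $\eta$ contains the range in \cite{cappa}.

\subsection{Fixed-time stability}
A \emph{solution} of $\dot x=h(x)$ is a continuous curve on $[0,\infty)$ whose right derivative exists and equals $h(x(t))$ at every $t$. While it stays in an open set on which $h$ is continuous, such a curve is a classical solution.

\begin{Definition}
Suppose that solutions exist and are unique. The settling time $T(x_0)\in[0,\infty]$ is the first time at which the solution from $x_0$ lies in $X^*$. The system is globally fixed-time stable (FxTS) if every point of $X^*$ is a Lyapunov stable equilibrium and $\sup_{x_0}T(x_0)<\infty$.
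\end{Definition}

When $X^*$ is a single point, this is the notion of \cite{polyakov}.

\subsection{Auxiliary results}
We use the following standard facts \cite{BC}. The maps $\mathrm{Id}-\eta F$, $\prox_{\eta g}$ and $2\prox_{\eta g}-\mathrm{Id}$ are nonexpansive. Since $F$ is $(2/\eta)$-Lipschitz,
\begin{equation}\label{eq:smooth}
f(x')\ge f(x)+\langle F(x),x'-x\rangle+\tfrac\eta4\|F(x)-F(x')\|^2 .
\end{equation}
In particular $z$ is nonexpansive, so $r$ is monotone and $2$-Lipschitz. The \emph{nominal flow} is
\begin{equation}\label{eq:nom}
\xi'(\tau)=-r(\xi(\tau)),\qquad \rho(\tau):=\|r(\xi(\tau))\|.
\end{equation}
The next lemma is known (see, e.g., \cite{botcs}); we include the short proof.

\begin{Lemma}\label{lem:nom}
Along \eqref{eq:nom}, the functions $\rho$ and $\|\xi-x^*\|$, $x^*\in X^*$, are nonincreasing, and $\xi$ converges to a point of $X^*$. If $\rho(0)>0$, then $\rho(\tau)>0$ for all $\tau$.
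\end{Lemma}
\begin{proof}
By monotonicity of $r$, the distance $\|\xi(\tau+\delta)-\xi(\tau)\|$ is nonincreasing in $\tau$. Dividing by $\delta$ and letting $\delta\downarrow0$ shows that $\rho$ is nonincreasing. The inequality $\|z(x)-x^*\|\le\|x-x^*\|$ reads $\|r(x)\|^2\le2\langle r(x),x-x^*\rangle$. Hence $\frac{d}{d\tau}\|\xi-x^*\|^2\le-\rho^2$, so $\xi$ is bounded and $\rho\to0$. Any cluster point of $\xi$ lies in $X^*$, and taking it as $x^*$ gives convergence. The last claim follows from backward uniqueness for Lipschitz equations.
\end{proof}

\begin{Lemma}[Hoffman \cite{hoffman}]\label{lem:hoff}
For every matrix $A$ there is a constant $H_A$ such that $\dist(x,\{v:Av\le b\})\le H_A\|(Ax-b)_+\|_\infty$ for all $x$ and all $b$ for which the polyhedron is nonempty.
\end{Lemma}

\subsection{Error bounds and the restricted isometry property}
The guarantee for \eqref{eq:head} does not use this subsection. It is needed for the continuous vector fields and for the converse results. We say that \eqref{eq:C} has the \emph{error bound} $(\Gamma,\varepsilon_0)$, with $\Gamma\ge1$ and $\varepsilon_0>0$, if
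\begin{equation}\label{eq:EB}
\|r(x)\|\le\varepsilon_0\ \Longrightarrow\ \dist(x,X^*)\le\Gamma\|r(x)\|.
\end{equation}
Such bounds are classical for \eqref{eq:P} \cite{tseng}. We need constants that do not depend on $y$, and RIP serves only to make them explicit.

Let $\delta_{2s}$ be the least $\delta$ such that $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $2s$-sparse $x$. By \cite[Theorems 4.25 and 6.13]{FR}, if $\delta_{2s}<4/\sqrt{41}$, then there are $C_1,C_2>0$, depending only on $\delta_{2s}$, such that
\begin{equation}\label{eq:nsp}
\|v-x\|\le\frac{C_1}{\sqrt s}\big(\|v\|_1-\|x\|_1\big)+C_2\|\Phi(v-x)\|
\end{equation}
for every $s$-sparse $x$ and every $v\in\R^N$.

\begin{Lemma}\label{lem:EB}
(i) For every $\Phi$, problem \eqref{eq:P} has an error bound $(\Gamma,\varepsilon_0)$ that depends only on $\Phi$, $\eta$ and $\lambda$.

(ii) If $\delta_{2s}<4/\sqrt{41}$ and \eqref{eq:P} has an $s$-sparse solution, one may take
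\[
\Gamma=1+\frac4\eta\Big(C_2+C_1\sqrt{N/s}\,\|\Phi^\dagger\|\Big)^2,\qquad
\varepsilon_0=\frac{\eta\lambda\sqrt s}{2C_1}.
\]
\end{Lemma}

\noindent This lemma is proved in Appendix~\ref{app:EB}.

\section{A Proximal Flow with Prescribed Settling Time}
\subsection{The rescaled proximal dynamical system}
We let the speed depend on the size of the state as well as on the residual:
\begin{equation}\label{eq:sys}
\dot x=-\,\omega(\|x\|)\,\varphi(\|r(x)\|)\,\frac{r(x)}{\|r(x)\|},
\end{equation}
with right-hand side zero on $X^*$. Three integrals govern this system:
\begin{gather*}
I=\int_0^\infty\frac{dR}{\omega(R)},\qquad K(\varepsilon)=\int_0^\varepsilon\frac{du}{\varphi(u)},\\
J(\varepsilon)=\Big(\int_\varepsilon^\infty\frac{du}{u\,\varphi(u)^2}\Big)^{1/2}.
\end{gather*}

\begin{Definition}
Continuous gains $\omega:[0,\infty)\to(0,\infty)$ and $\varphi:(0,\infty)\to(0,\infty)$ are admissible if $\omega(R)$ and $\sqrt u\,\varphi(u)$ are nondecreasing and $J(1)<\infty$.
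\end{Definition}

The gains are assumed admissible from now on. CAPPA is the case $\omega\equiv1$, $\varphi(u)=\kappa_1u^{\alpha_1}+\kappa_2u^{\alpha_2}$. The vector field in \eqref{eq:sys} is continuous on $\R^N$ if $\varphi(0+)=0$.

\begin{Lemma}\label{lem:time}
System \eqref{eq:sys} has a unique solution from every $x_0$. Its equilibria are the points of $X^*$, and each is Lyapunov stable. If $x_0\notin X^*$ and $\xi$ solves \eqref{eq:nom} with $\xi(0)=x_0$, then the solution is a time change of $\xi$ until it settles, and
\begin{equation}\label{eq:T}
T(x_0)=\int_0^\infty\frac{\rho(\tau)}{\omega(\|\xi(\tau)\|)\,\varphi(\rho(\tau))}\,d\tau .
\end{equation}
\end{Lemma}
\begin{proof}
The field vanishes exactly on $X^*$. For any solution and any $x^*\in X^*$, the right derivative of $\|x-x^*\|^2$ is nonpositive, because $r$ is monotone. This proves stability, and it shows that a solution is constant once it meets $X^*$.

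Let $x_0\notin X^*$, and let $t(\tau)$ be the integral in \eqref{eq:T} taken over $[0,\tau]$. By Lemma~\ref{lem:nom}, $t$ has a continuous positive derivative. Put $x(t(\tau))=\xi(\tau)$. If $t(\infty)<\infty$, extend $x$ by the constant $\lim\xi\in X^*$. This curve is a solution.

Conversely, any solution is continuously differentiable until it meets $X^*$. On that interval the substitution $d\tau/dt=\omega(\|x\|)\varphi(\|r(x)\|)/\|r(x)\|$ turns it into the unique solution of \eqref{eq:nom}. By continuity, it therefore coincides with the solution just constructed.
\end{proof}

\subsection{Convergence analysis}
The following inequality takes the place of the contraction estimate in \cite{cappa}. It involves neither a minimizer nor a problem constant.

\begin{Theorem}\label{thm:chord}
Every solution of \eqref{eq:nom} satisfies, for all $0\le a\le b$,
\[
\int_a^b(\tau-a)\,\rho(\tau)^2\,d\tau\le\frac{33}{2}\,\|\xi(a)-\xi(b)\|^2 .
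\]
\end{Theorem}

\noindent See Appendix~\ref{app:chord} for the proof. We can now state the main result.

\begin{Theorem}\label{thm:main}
Consider \eqref{eq:sys} for any problem \eqref{eq:C} and any $x_0\in\R^N$.
\begin{itemize}
\item[(i)] The settling time satisfies
\[
T(x_0)\le14\,I\,J(0).
\]
\item[(ii)] If the error bound $(\Gamma,\varepsilon_0)$ holds, then for all $\varepsilon\in(0,\varepsilon_0]$,
\[
T(x_0)\le14\,I\,J(\varepsilon/4)+\frac{80\,\Gamma}{\omega(0)}\,K(\varepsilon).
\]
\end{itemize}
Thus, if $I$ and $J(0)$ are finite, \eqref{eq:sys} is FxTS with one time bound for all problems \eqref{eq:C}. If $I$ and $K(1)$ are finite, it is FxTS for every instance of \eqref{eq:P}, with a time bound independent of $y$.
\end{Theorem}

\begin{proof}
We may assume $I<\infty$ and $x_0\notin X^*$.

\emph{Step 1: time spent in a ball.} For $R\ge0$ and $u>0$, let $\Theta_R(u)$ be the Lebesgue measure of $\{\tau:\|\xi(\tau)\|\le R,\ \rho(\tau)>u\}$. We claim that
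\begin{equation}\label{eq:ball}
\int_0^\infty u\,\Theta_R(u)^2\,du\le66R^2 .
\end{equation}
Suppose that the closed set $A=\{\tau:\|\xi(\tau)\|\le R\}$ is nonempty. Let $a=\min A$ and $b\in A$. Since $\rho$ is nonincreasing, the set $\{\tau\in[a,b]:\rho(\tau)>u\}$ is empty or an interval starting at $a$. Call its length $\theta_b(u)$. Tonelli's theorem and Theorem~\ref{thm:chord} give
\[
\int_0^\infty u\,\theta_b(u)^2du=\int_a^b(\tau-a)\rho^2\,d\tau\le\frac{33}2(2R)^2 .
\]
As $b$ increases to $\sup A$ within $A$, the length $\theta_b(u)$ increases to a limit that is at least $\Theta_R(u)$. Monotone convergence proves \eqref{eq:ball}.

\emph{Step 2: averaging over radii.} Since $I<\infty$, the function $1/\omega$ decreases to zero. Let $\nu$ be the measure on $[0,\infty)$ with $\nu([R,\infty))=1/\omega(R)$. Then $\int R\,\nu(dR)=I$, and
\[
W(u):=\int_{\{\rho>u\}}\frac{d\tau}{\omega(\|\xi(\tau)\|)}=\int\Theta_R(u)\,\nu(dR).
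\]
Minkowski's integral inequality in $L^2(u\,du)$ and \eqref{eq:ball} yield
\begin{equation}\label{eq:W}
\Big(\int_0^\infty u\,W(u)^2du\Big)^{1/2}\le\sqrt{66}\;I .
\end{equation}

\emph{Step 3: residuals above $\varepsilon$.} For $u\le v$, admissibility gives $1/\varphi(u)\ge\sqrt{u/v}\,/\varphi(v)$. Integrating over $[v/4,v]$,
\begin{equation}\label{eq:layer}
\frac v{\varphi(v)}\le\frac{12}7\int_{v/4}^v\frac{du}{\varphi(u)} .
\end{equation}
Fix $\varepsilon\ge0$. Split \eqref{eq:T} as $T_1+T_2$, where $T_1$ is the integral over $\{\rho>\varepsilon\}$. By \eqref{eq:layer}, the Cauchy--Schwarz inequality and \eqref{eq:W},
\[
T_1\le\frac{12}7\int_{\varepsilon/4}^\infty\frac{W(u)}{\varphi(u)}\,du\le\frac{12\sqrt{66}}7\,I\,J(\varepsilon/4).
\]
The constant is less than $14$. For $\varepsilon=0$ we have $T_2=0$, which proves (i).

\emph{Step 4: residuals below $\varepsilon$.} Let $0<u<\varepsilon\le\varepsilon_0$, and let $\ell(u)$ be the length of the interval $\{\tau:u<\rho(\tau)\le\min(4u,\varepsilon)\}$. Take $a<b$ in this interval. Lemma~\ref{lem:nom} and \eqref{eq:EB} give
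\[
\|\xi(a)-\xi(b)\|\le2\dist(\xi(a),X^*)\le8\Gamma u .
\]
By Theorem~\ref{thm:chord}, $u^2(b-a)^2\le33(8\Gamma u)^2$. Hence $\ell(u)\le46\Gamma$. Using \eqref{eq:layer} again,
\[
T_2\le\frac{12}{7\omega(0)}\int_0^\varepsilon\frac{\ell(u)}{\varphi(u)}\,du\le\frac{80\,\Gamma}{\omega(0)}K(\varepsilon).
\]
This proves (ii). The last two assertions follow from Lemma~\ref{lem:time} and Lemma~\ref{lem:EB}(i).
\end{proof}

\begin{Corollary}\label{cor:laws}
Let $\omega(R)=1+R^2$.
\begin{itemize}
\item[(a)] For every problem \eqref{eq:C}, system \eqref{eq:head} is FxTS with $T(x_0)\le\bar T$.
\item[(b)] Multiply the right-hand side of \eqref{eq:cappa} by $1+\|x\|^2$. For every $\Phi$, all $\kappa_1,\kappa_2,\alpha_2>0$ and all $\alpha_1\in(0,1)$, the resulting continuous system is FxTS for \eqref{eq:P}, with a time bound independent of $y$.
\item[(c)] Assume the error bound $(\Gamma,\varepsilon_0)$. Let $k>0$, $\varepsilon=\min\{\varepsilon_0,1/\Gamma\}$ and
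\[
\varphi(u)=k\min\big\{\sqrt{u/\varepsilon},\ \max\{1,\sqrt u\}\big\}.
\]
Then \eqref{eq:sys} has a continuous vector field, and
\[
T(x_0)\le\frac{160+22\sqrt{4+\ln(1/\varepsilon)}}k .
\]
\end{itemize}
\end{Corollary}
\begin{proof}
Here $I=\pi/2$. In (a), $u\varphi'(u)/\varphi(u)=\ln u/(1+\ln^2u)\ge-1/2$ and $J(0)=\sqrt\pi\,\bar T/39$. So the gains are admissible, and $14IJ(0)=7\pi^{3/2}\bar T/39<\bar T$. In (b), $K(1)<\infty$ because $\alpha_1<1$. In (c), direct integration gives $k^2J(\varepsilon/4)^2=3+\ln(1/\varepsilon)+1$ and $K(\varepsilon)=2\varepsilon/k$. Apply Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{Remark}
For \eqref{eq:P}, Lemma~\ref{lem:EB}(i) allows $\varepsilon$ and $k$ in (c) to be chosen once for given $\Phi$, $\eta$ and $\lambda$. The continuous system then meets a prescribed deadline for all $y$ and $x_0$. Under the hypotheses of Lemma~\ref{lem:EB}(ii) the choice is explicit, and the trajectory is not required to be sparse.
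\end{Remark}

\section{Worst-Case Examples}
We test the conditions of Theorem~\ref{thm:main} on instances that can be analyzed exactly; no simulations are used. Both pairs of conditions turn out to be necessary.

\begin{Theorem}\label{thm:nec}
Fix $\eta,\lambda>0$ and admissible gains. Consider \eqref{eq:sys} for instances of \eqref{eq:P} with $\eta\|\Phi\|^2\le2$.
\begin{itemize}
\item[(i)] For any instance with $\ker\Phi\ne\{0\}$, the system is FxTS if and only if $I<\infty$ and $K(1)<\infty$.
\item[(ii)] The settling time is bounded over all instances, dimensions and initial conditions if and only if $I<\infty$ and $J(0)<\infty$.
\end{itemize}
\end{Theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. We prove necessity.

(i) Fix $x^*\in X^*$. We have $\|F(x^*)\|_\infty\le\lambda$, and soft thresholding moves each coordinate by at most $\eta\lambda$. Therefore
\begin{equation}\label{eq:bdd}
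\|r(x)-\eta\Phi^\top\Phi(x-x^*)\|\le B:=2\eta\lambda\sqrt N
\end{equation}
for all $x$. By Lemma~\ref{lem:EB} and compactness of $X^*$, there is $R_1$ such that $\|r(x)\|>\varepsilon_0$ whenever $\|x\|>R_1$.

Take $x_0\in x^*+\ker\Phi$ with $\|x_0\|>R_1$. By \eqref{eq:bdd} and Lemma~\ref{lem:nom}, $\|r\|\le B$ along the whole trajectory. Let $\bar\varphi$ be the maximum of $\varphi$ on $[\varepsilon_0,B]$. While $\|x\|>R_1$, the speed is at most $\bar\varphi\,\omega(\|x\|)$. Hence
\[
T(x_0)\ge\frac1{\bar\varphi}\int_{R_1}^{\|x_0\|}\frac{dR}{\omega(R)} ,
\]
and FxTS forces $I<\infty$.

Next, along any one trajectory, $\omega(\|x\|)$ is bounded by some $\bar\omega$. Since $r$ is $2$-Lipschitz, $\frac d{dt}\|r\|\ge-2\bar\omega\,\varphi(\|r\|)$ almost everywhere before the settling time. Thus $T(x_0)\ge K(\|r(x_0)\|)/(2\bar\omega)$, and FxTS forces $K(1)<\infty$.

(ii) By (i), $I<\infty$ is necessary. Suppose $J(0)=\infty$. For $i\ge0$ put $u_i=4^{-i}$ and $\varphi_i=\max\{\varphi(u_i),1\}$. Admissibility gives $\varphi_{i+1}\le2\varphi_i$, so $u_i\varphi_i\to0$. It also gives $\varphi\ge\varphi(u_{i+1})/2$ on $[u_{i+1},u_i]$. Since $J(1)<\infty=J(0)$, it follows that $\sum\varphi(u_i)^{-2}=\infty$, and hence $\sum\varphi_i^{-2}=\infty$.

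Given $Q\ge1$, choose $m$ with $u_m\varphi_m\le1/Q$. Let $n\ge m$ be the least index for which
\[
S:=\Big(\sum_{i=m}^n\varphi_i^{-2}\Big)^{1/2}\ge Q .
\]
Each term is at most $1$, so $S\le2Q$. Index the coordinates by $i=m,\dots,n$, and set
\[
a_i=\frac1{S\varphi_i},\qquad\mu_i=\frac{u_i}{2a_i}.
\]
Then $\sum a_i^2=1$, $\mu_m\le1$ and $\mu_{i+1}\le\mu_i/2$.

Take $\Phi=\operatorname{diag}(\sqrt{\mu_i/\eta})$, and choose $y$ so that $F_i(x)=\mu_i(x_i-a_i)/\eta-\lambda$. For $0\le x_i\le a_i$ we have $r_i(x)=\mu_i(x_i-a_i)$. The nominal trajectory from $0$ is therefore $\xi_i(\tau)=a_i(1-e^{-\mu_i\tau})$. It stays in the unit ball, and
\[
\rho(\tau)^2=\tfrac14\sum_{j=m}^nu_j^2e^{-2\mu_j\tau}.
\]
For $\tau\ge1/\mu_i$ this gives
\[
\rho(\tau)^2\le\frac{u_i^2}4\Big(\sum_{l\ge1}16^le^{-2^{l+1}}+\sum_{l\ge0}16^{-l}\Big)\le u_i^2 .
\]
Since $u\varphi(u)$ is nondecreasing, $\rho\,\varphi(\rho)\le u_i\varphi_i$ for such $\tau$. Write $\rho/\varphi(\rho)=\rho^2/(\rho\varphi(\rho))$ in \eqref{eq:T} and expand $\rho^2$. We obtain
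\begin{align*}
\omega(1)\,T(0)&\ge\sum_{i=m}^n\frac{u_i}{4\varphi_i}\int_{1/\mu_i}^\infty e^{-2\mu_i\tau}d\tau\\
&=\frac1{4e^2}\sum_{i=m}^n\frac{a_i}{\varphi_i}=\frac S{4e^2}\ge\frac Q{4e^2}.
\end{align*}
As $Q$ is arbitrary, there is no uniform bound.
\end{proof}

\begin{Remark}
CAPPA has $I=\infty$. It is therefore not FxTS when $M<N$, whatever the RIP constant.

Restricting to sparse initial conditions does not help. Let $x_0=\theta e_j$ with $\theta$ large, where the coordinate vector $e_j$ is not orthogonal to $\ker\Phi$. By \eqref{eq:bdd}, the kernel component of $\xi$ has speed at most $B$. So $\|\xi\|>R_1$, and hence $\rho>\varepsilon_0$, for $\tau\le c\theta$ with some $c>0$. The orthogonal component of $\xi-x^*$ obeys an exponentially stable linear equation with input bounded by $B$. So $\rho$ is bounded independently of $\theta$ after $\tau=O(\ln\theta)$. By \eqref{eq:T}, the settling time of CAPPA grows at least linearly in $\theta$.
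\end{Remark}

\begin{Remark}
Let $I<\infty$ and $\varphi(u)=(\ln(1/u))^\beta$ near zero. By Theorem~\ref{thm:nec}(ii), a data-independent time bound exists exactly when $\beta>1/2$. In particular, normalization ($\beta=0$) is not enough.

The square root in Corollary~\ref{cor:laws}(c) is also of the right order. If $\varphi\le1$ on $(0,1]$, the construction above works with $n=O(Q^2)$. Its map $z$ is a contraction with factor $1-\mu_n$, so \eqref{eq:EB} holds with $\Gamma=1/\mu_n$ and any $\varepsilon_0$. Thus $\ln\Gamma=O(Q^2)$, and $\omega(1)T(0)$ is at least a constant times $\sqrt{\ln\Gamma}$, in agreement with \cite{gbr}.
\end{Remark}

Large speeds cannot be avoided by following a different path, as long as that path depends continuously on the data. The argument is modeled on the lower bound for convex body chasing \cite{fl}.

\begin{Proposition}\label{prop:speed}
Fix $\lambda>0$ and $M=N=2n$. Suppose that a method assigns to every $(\Phi,y)$ a curve $\zeta:[0,\infty)\to\R^N$ with $\dist(\zeta(\tau),X^*)\to0$. Suppose also that $\zeta(\tau)$ is continuous in $(\Phi,y)$ for each fixed $\tau$. Then there is an instance with $\|\Phi\|=\sqrt2$ and a unique solution, of norm $1$, whose curve has length greater than $\sqrt{N/8}$.
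\end{Proposition}
\begin{proof}
Let $a=1/\sqrt n$. Use $n$ independent blocks
\[
\Phi_j=\begin{pmatrix}1&1\\\sigma_j&-\sigma_j\end{pmatrix},\qquad
y_j=\begin{pmatrix}\lambda+a\\\pm\sigma_ja\end{pmatrix},\qquad0\le\sigma_j\le1 .
\]
If $\sigma_j>0$, block $j$ has the unique solution $(a,0)$ or $(0,a)$, according to the sign. If $\sigma_j=0$, the data do not depend on the sign.

Start with all $\sigma_j=0$ and $\tau_0=0$. Suppose that $\sigma_1,\dots,\sigma_{j-1}>0$ and $\tau_0<\dots<\tau_{j-1}$ have been chosen so that $\|\zeta(\tau_i)-\zeta(\tau_{i-1})\|>a/2$ for $1\le i<j$. The points $(a,0)$ and $(0,a)$ are $\sqrt2a$ apart. So one of them is at distance greater than $a/2$ from block $j$ of $\zeta(\tau_{j-1})$. Choose the corresponding sign, and take $\sigma_j>0$ small enough to preserve all these strict inequalities. Block $j$ of $\zeta$ now converges to the chosen point. Hence $\|\zeta(\tau_j)-\zeta(\tau_{j-1})\|>a/2$ for some $\tau_j>\tau_{j-1}$. After $n$ steps the length exceeds $na/2=\sqrt{N/8}$.
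\end{proof}

Any time change that traverses this curve by time $\bar T$ must reach speed at least $\sqrt{N/8}/\bar T$. Such a method cannot have both its speed and its settling time bounded independently of the instance, even when the solution has unit norm.

\section{Conclusion and Future Work}
A scalar gain, computed from $\|x\|$ and $\|r(x)\|$, makes the proximal gradient flow solve every Lasso problem, and every problem \eqref{eq:C}, in a prescribed time. Within the family \eqref{eq:sys}, we characterized the gains that give a data-independent time, and those that give fixed-time stability for one underdetermined matrix. The second class contains continuous vector fields, among them CAPPA multiplied by $1+\|x\|^2$.

These results concern exact continuous-time dynamics, and they do not bound the number of steps of a discretization. The effect of circuit noise near the solution set remains to be studied. We have not optimized the numerical constants. We also do not know whether a first-order flow can settle in a data-independent time with the speed of all its states of order $\sqrt N$ on unit-norm instances, which would match Proposition~\ref{prop:speed}.

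\begin{thebibliography}{99}
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{rozell} C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, ``Sparse coding via thresholding and local competition in neural circuits,'' \emph{Neural Comput.}, vol. 20, 2008.
\bibitem{balavoine} A. Balavoine, J. Romberg, and C. J. Rozell, ``Convergence and rate analysis of neural networks for sparse approximation,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 23, 2012.
\bibitem{yu} L. Yu, G. Zheng, and J.-P. Barbot, ``Dynamical sparse recovery with finite-time convergence,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{ren} J. Ren et al., ``Dynamical sparse signal recovery with fixed-time convergence,'' \emph{Signal Process.}, 2019.
\bibitem{polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
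\bibitem{cappa} K. Garg and M. Baranwal, ``CAPPA: Continuous-time accelerated proximal point algorithm for sparse recovery,'' arXiv:2006.02537, 2020.
\bibitem{mvip} K. Garg, M. Baranwal, R. Gupta, and M. Benosman, ``Fixed-time stable proximal dynamical system for solving MVIPs,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{gp} K. Garg and D. Panagou, ``Fixed-time stable gradient flows: Applications to continuous-time optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{ju} X. Ju et al., ``A proximal neurodynamic network with fixed-time convergence for equilibrium problems and its applications,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2023.
\bibitem{oj} I. K. Ozaslan and M. R. Jovanovi\'c, ``From exponential to finite/fixed-time stability: Applications to optimization,'' in \emph{Proc. IEEE CDC}, 2024.
\bibitem{garg26} K. Garg, ``Equivalence of finite- and fixed-time stability to asymptotic stability,'' arXiv:2603.22802, 2026.
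\bibitem{wu26} L. Wu, Y. Che, W. G. Y. Tan, E. Iliakis, R. D. Braatz, and J. Drgo\v{n}a, ``Fixed-time-stable ODE representation of Lasso,'' arXiv:2604.02069, 2026.
\bibitem{wu25} L. Wu, A. Adegbege, Y. Song, and R. D. Braatz, ``Arbitrarily small execution-time certificate: What was missed in analog optimization,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{cortes} J. Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{abn} H. Attouch, R. I. Bo\c{t}, and D.-K. Nguyen, ``Fast convex optimization via closed-loop time scaling of gradient dynamics,'' arXiv:2301.00701, 2023.
\bibitem{brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{pb} P. Patrinos and A. Bemporad, ``Proximal Newton methods for convex composite optimization,'' in \emph{Proc. IEEE CDC}, 2013.
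\bibitem{gbr} C. Gupta, S. Balakrishnan, and A. Ramdas, ``Path length bounds for gradient descent and flow,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{botcs} R. I. Bo\c{t} and E. R. Csetnek, ``A dynamical system associated with the fixed points set of a nonexpansive operator,'' \emph{J. Dynam. Differential Equations}, vol. 29, 2017.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\bibitem{tseng} P. Tseng, ``Approximation accuracy, gradient methods, and error bound for structured convex optimization,'' \emph{Math. Program.}, vol. 125, 2010.
\bibitem{fl} J. Friedman and N. Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol. 9, 1993.
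\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{thm:chord}}\label{app:chord}
\begin{proof}
Replacing $(f,g)$ by $(\eta f,\eta g)$, we may assume $\eta=1$. Define
\[
U(x)=f(x)-\langle F(x),r(x)\rangle+g(z(x))+\tfrac32\|r(x)\|^2 .
\]
This is the forward--backward envelope of \cite{pb} plus $\|r\|^2$, and it is finite everywhere.

\emph{Two inequalities for $U$.} Take points $x,x'$. Write $r=r(x)$, $r'=r(x')$ and $\Delta r=r-r'$, and use the same convention for $x$, $z$ and $F$. By \eqref{eq:smooth} and the inclusion $r-F\in\partial g(z)$,
\begin{align*}
f(x)-f(x')&\le\langle F,\Delta x\rangle-\tfrac14\|\Delta F\|^2,\\
g(z)-g(z')&\le\langle r-F,\Delta x-\Delta r\rangle .
\end{align*}
Insert these into the definition of $U$, and use the identity $\langle r,\Delta r\rangle=\frac12(\|r\|^2-\|r'\|^2+\|\Delta r\|^2)$. This gives
\begin{align}
U(x)-U(x')\le{}&\langle r,\Delta x\rangle-\langle r',\Delta F\rangle-\tfrac14\|\Delta F\|^2\nonumber\\
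&+\|r\|^2-\|r'\|^2-\tfrac12\|\Delta r\|^2 .\label{eq:star}
\end{align}
The second, third and fifth terms sum to $-\|r'+\frac12\Delta F\|^2$. Hence
\begin{equation}\label{eq:U1}
U(x)-U(x')\le\langle r,\Delta x\rangle+\|r\|^2 .
\end{equation}
Alternatively, substitute $r=r'+\Delta r$. The right-hand side of \eqref{eq:star} is then at most
\[
\langle r',\Delta x-\Delta F+2\Delta r\rangle+\langle\Delta r,\Delta x\rangle+\tfrac12\|\Delta r\|^2 .
\]
Here $\Delta x-\Delta F+2\Delta r=2\Delta x-q$, where $q=2\Delta z-(\Delta x-\Delta F)$. Since $2\prox_g-\mathrm{Id}$ and $\mathrm{Id}-F$ are nonexpansive, $\|q\|\le\|\Delta x\|$. Also $\|\Delta r\|\le2\|\Delta x\|$. Therefore
\begin{equation}\label{eq:U2}
U(x)-U(x')\le2\langle r',\Delta x\rangle+\|r'\|\|\Delta x\|+4\|\Delta x\|^2 .
\end{equation}

\emph{Dissipation.} Applying \eqref{eq:U2} in both orders shows that $U$ is locally Lipschitz. Take $x'=\xi(\tau)$ and $x=\xi(\tau+\delta)$ in \eqref{eq:U2}, divide by $\delta$, and let $\delta\downarrow0$. We get $\frac d{d\tau}U(\xi)\le-\rho^2$ almost everywhere, so
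\begin{equation}\label{eq:diss}
\int_\tau^b\rho^2\le U(\xi(\tau))-U(\xi(b)),\qquad\tau\le b .
\end{equation}
Put
\[
d=\|\xi(a)-\xi(b)\|,\quad D=\int_a^b\rho^2,\quad E=\int_a^b(\tau-a)\rho^2d\tau .
\]

\emph{The case $b-a\ge1$.} By \eqref{eq:diss} and \eqref{eq:U1},
\[
\int_\tau^b\rho^2\le-\frac12\frac d{d\tau}\|\xi(\tau)-\xi(b)\|^2+\rho(\tau)^2 .
\]
Integration over $\tau\in[a,b]$ yields $E\le\frac12d^2+D$. By \eqref{eq:diss} and \eqref{eq:U2}, we have $D\le3\rho(b)d+4d^2$. Since $\rho$ is nonincreasing and $b-a\ge1$, we also have $\rho(b)\le\sqrt D$. Thus $D\le3\sqrt D\,d+4d^2$, which gives $\sqrt D\le4d$. Hence $E\le\frac{33}2d^2$.

\emph{The case $\ell:=b-a\le1$.} Variation of constants in $\xi'=z(\xi)-\xi$ gives
\[
\xi(b)-\xi(a)=\int_a^be^{\tau-b}\big[z(\xi(\tau))-\xi(a)\big]d\tau .
\]
The bracket differs from $-r(\xi(a))$ by $z(\xi(\tau))-z(\xi(a))$, whose norm is at most $\rho(a)(\tau-a)$. Therefore
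\[
d\ge\rho(a)\int_0^\ell e^{\sigma-\ell}(1-\sigma)\,d\sigma=\rho(a)\big(2-\ell-2e^{-\ell}\big).
\]
The last factor is concave in $\ell$, vanishes at $0$, and exceeds $1/4$ at $1$. So $d\ge\rho(a)\ell/4$, and $E\le\frac12\rho(a)^2\ell^2\le8d^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:EB}}\label{app:EB}
\begin{proof}
Write $z=z(x)$ and $v=(\mathrm{Id}-\eta\Phi^\top\Phi)r(x)/\eta$. Then $\|v\|\le\|r(x)\|/\eta$. By the definition of the proximal map, $v=F(z)+\lambda p$ for some $p\in G:=\partial\|\cdot\|_1(z)$. It suffices to find $\gamma>0$ and $H\ge0$ such that
\begin{equation}\label{eq:goal}
\|v\|\le\gamma\lambda\ \Longrightarrow\ \dist(z,X^*)\le H\|v\| .
\end{equation}
Indeed, \eqref{eq:EB} then holds with $\Gamma=1+H/\eta$ and $\varepsilon_0=\eta\lambda\gamma$.

Fix $x^*\in X^*$, and put
\begin{gather*}
h=z-x^*,\qquad \beta=\sqrt N\|\Phi^\dagger\|,\\
w=(y-\Phi z)/\lambda,\qquad w^*=(y-\Phi x^*)/\lambda .
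\end{gather*}
Then $p=\Phi^\top w+v/\lambda$ and $w^*-w=\Phi h/\lambda$. Moreover $p^*:=\Phi^\top w^*\in\partial\|\cdot\|_1(x^*)$. Every $q\in[-1,1]^N$ in the range of $\Phi^\top$ satisfies
\begin{equation}\label{eq:q}
\langle q,h\rangle=\langle q,\Phi^\dagger\Phi h\rangle\le\beta\|\Phi h\| .
\end{equation}

(i) The set $G$ is one of the finitely many faces of $[-1,1]^N$, counting the cube itself. Choose $\gamma>0$ smaller than the distance from the range of $\Phi^\top$ to every face that does not meet this range. Suppose $\|v\|\le\gamma\lambda$. Then $\|p-\Phi^\top w\|\le\gamma$, so $G$ meets the range.

The condition $\Phi^\top\tilde w\in G$ is thus a feasible system of inequalities whose matrix consists of $\Phi^\top$ and $-\Phi^\top$. By Lemma~\ref{lem:hoff}, it has a solution with $\|\tilde w-w\|\le H_1\|v\|/\lambda$, where $H_1$ depends only on $\Phi$. Monotonicity of $\partial\|\cdot\|_1$ gives $\langle\tilde w-w^*,\Phi h\rangle\ge0$. Hence $\|\Phi h\|^2/\lambda\le\langle\tilde w-w,\Phi h\rangle$, and so
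\[
\|\Phi h\|\le H_1\|v\| .
\]
By the subgradient inequality and \eqref{eq:q},
\[
\|z\|_1-\|x^*\|_1\le\langle\Phi^\top\tilde w,h\rangle\le\beta H_1\|v\| .
\]
The set $\{x':\Phi x'=\Phi x^*,\ \|x'\|_1\le\|x^*\|_1\}$ is a nonempty subset of $X^*$. Writing the norm constraint as $2^N$ linear inequalities describes it by a matrix that depends only on $\Phi$. By the last two displays, $z$ violates these constraints by at most $(1+\beta)H_1\|v\|$. A second application of Lemma~\ref{lem:hoff} proves \eqref{eq:goal}, with $\gamma$ and $H$ depending only on $\Phi$.

(ii) Take $x^*$ to be $s$-sparse. We have
\[
\langle v,h\rangle=\|\Phi h\|^2+\lambda\langle p-p^*,h\rangle .
\]
Both terms on the right are nonnegative, so each is at most $\|v\|\|h\|$. With \eqref{eq:q} for $q=p^*$, this gives
\[
\|z\|_1-\|x^*\|_1\le\langle p,h\rangle\le\frac{\|v\|\|h\|}\lambda+\beta\sqrt{\|v\|\|h\|}.
\]
Substitution into \eqref{eq:nsp} yields
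\[
\|h\|\le\frac{C_1\|v\|}{\lambda\sqrt s}\|h\|+\Big(C_2+\frac{C_1\beta}{\sqrt s}\Big)\sqrt{\|v\|\|h\|}.
\]
Take $\gamma=\sqrt s/(2C_1)$. If $\|v\|\le\gamma\lambda$, the first term on the right is at most $\|h\|/2$. Hence \eqref{eq:goal} holds with $H=4(C_2+C_1\beta/\sqrt s)^2$.
\end{proof}

\end{document}
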